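\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Sign}{Sign}
\newcommand{\sg}[1]{\lfloor #1\rceil}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Adaptive Sliding Mode Reconstruction of Faults of Locally Bounded Variation Outside a Time Set of Prescribed Measure for a Class of Nonlinear Uncertain Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper treats fault reconstruction for Lipschitz nonlinear systems with unknown constant parameters, under a matching condition and a contraction condition. The fault and the input need only have bounded variation on bounded intervals, so they may jump infinitely often and grow at any rate. Given $\eps>0$ and noise-free outputs, one adaptive Super-Twisting (STW) observer reconstructs every such fault with exponentially decaying error, outside a set of times of total measure at most $\eps$ per output on the infinite horizon. The observer flags this set on line. State and parameter errors obey an exponential bound at all times. For the plant $\dot y=f$, we prove that if the slope of the estimate is limited to a nondecreasing function $G$ of the accumulated variation of the fault, the optimal worst-case duration of inexactness is exactly $\int_0^\infty dv/G(v)$, and the observer approaches it. For small noise of known amplitude, the corresponding trade-off for this plant is determined up to a constant factor. The noise-free reconstruction result extends to a normal form of arbitrary relative degree.
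\end{abstract}

\section{INTRODUCTION}
A controller that compensates a fault needs its value while the plant is running. The faults of greatest concern are often the least regular ones: a pipe bursts, a valve sticks and frees itself, or a leak grows at an unforeseen rate. It is natural to ask for how long an observer must be wrong when nothing is known about the size, speed or number of such events.

Sliding mode observers recover a fault from the injection that keeps the output error at zero \cite{ESP}, also in the presence of unknown parameters \cite{YE}. Liu, Laghrouche and Wack \cite{LLW} used the STW algorithm \cite{L98} with a gain that increases while sliding is lost, an idea of Alwi and Edwards \cite{AE}. Their main result \cite[Theorem 3]{LLW} is that $\hat f-f\to0$ if $f$, $\dot f$ and the time derivatives of the nonlinearities have finite, unknown bounds. Their parameter update still uses a known bound on a second derivative of the output.

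Later work has reduced the gain needed for exact sliding \cite{ES} and has obtained ultimate bounds for state and parameter errors under disturbances and noise \cite{REP,FREP}. Barrier function gains confine the sliding variable to a prescribed neighbourhood of zero \cite{OLFCH}, even for unbounded perturbations \cite{COLF}. Exact differentiation is available when the highest derivative has a known time-varying bound \cite{LL}. For a known constant bound, optimally accurate exact differentiators are now known at order one \cite{SH23} and at every order \cite{SH26}. The exactness guarantees in these works rest on a bound, known or unknown, on the derivative of the signal to be recovered. They can be applied anew after an isolated jump. To our knowledge, none of them limits the total time lost to an unlimited number of jumps.

Fuel cells illustrate the difficulty. The air circuit failure considered in \cite{LLW} is a step, which the smoothness hypothesis of that paper excludes. For a fault that switches on and off periodically, the adaptive law of \cite{LLW} spends an infinite time off the sliding surface (Remark \ref{rem:square}).

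In this paper, no bound on $f$ or $\dot f$ is assumed to exist. For a class of systems containing that of \cite{LLW}, and without noise, we reconstruct every fault of locally bounded variation outside a time set whose measure is fixed in advance (Theorem \ref{thm:main}). The conclusion $\hat f-f\to0$ of \cite{LLW} is recovered, and a second tuning extends it from Lipschitz to uniformly continuous perturbations. Theorem \ref{thm:noise} treats small noise of known amplitude, and Theorem \ref{thm:high} treats higher relative degree without noise. Theorem \ref{thm:opt} gives matching lower bounds for the plant $\dot y=f$.

The main tool is an inequality for the STW algorithm: the integral of the gain over the time spent off the sliding surface is at most the variation of the perturbation, with constant one. It resembles the weak-type inequality given by the rising sun lemma of F.~Riesz. The closest precedents we know for its proof are the reaching time analysis of \cite{U} and the piecewise Lyapunov function of \cite{S23}, both for constant gains and Lipschitz perturbations. Raising a gain in steps when a performance test fails is a classical device \cite{MD}.

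\section{PROBLEM FORMULATION}
The system studied in \cite{LLW} is
\begin{equation}\label{source}
\dot x=Ax+g(x,u)+\phi(y,u)\theta+\omega(y,u)f(t),\qquad y=Cx,
\end{equation}
with output $y\in\mathbb R^p$, known input $u$, unknown constant $\theta\in\mathbb R^q$ and fault $f\in\mathbb R^r$. The matching condition of that paper gives coordinates $(y,z_2)$ in which $f$ does not enter $\dot z_2$. With $\zeta=(z_2,\theta)$, it is a special case of
\begin{equation}\label{plant}
\dot\zeta=F(\zeta,y,u),\qquad \dot y=H(\zeta,y,u)+\omega_1(y,u)f(t).
\end{equation}
We consider a trajectory of \eqref{plant} on $[0,\infty)$, with $u,f$ measurable and locally bounded. The measurement $y_m$ is measurable, and each of its components differs from that of $y$ by at most a known $N\ge0$ at all times.

\begin{assump}\label{a1}
$F$, $H$ and $\omega_1$ are locally Lipschitz. $F$ and $H$ are $\gamma$-Lipschitz in $\zeta$. The matrix $\omega_1$ has full column rank, and $\omega_1^+=(\omega_1^T\omega_1)^{-1}\omega_1^T$ satisfies $\|\omega_1^+\|\le\beta$.
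\end{assump}

\begin{assump}\label{a2}
A locally bounded Borel matrix $K(y,u)$ with $K\omega_1=0$ is known, for which $\mathcal F=F-KH$, evaluated at $(y_m(t),u(t))$, is contracting. That is, there are $a>0$ and a symmetric Lipschitz matrix function $P(t)$ with $I\le P\le M^2I$ such that
\begin{equation}\label{contr}
\Delta^T\dot P\Delta+2\Delta^TP\big(\mathcal F(\xi+\Delta)-\mathcal F(\xi)\big)\le-2a\,\Delta^TP\Delta
\end{equation}
for almost every $t$ and all $\xi,\Delta$.
\end{assump}

Let $h(t)$ be a known, measurable, locally bounded feedforward term that does not depend on the observer states introduced below. The choice $h=0$ is allowed. The perturbation seen by the observer is
\[
w=H(\zeta,y,u)+\omega_1(y,u)f-h .
\]

\begin{assump}\label{a3}
$w$ has bounded variation on every bounded interval.
\end{assump}

By Assumption \ref{a1}, this holds whenever $u$, $f$ and $h$ have locally bounded variation. Such functions are taken right-continuous.

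\begin{remark}\label{rem:source}
Read the hypotheses of \cite{LLW} with the uniformity that its proofs use: $Q$ uniformly positive definite, $\Phi_2^{-1}$ bounded, and the parameter gain, which we call $K_\theta$, locally bounded. They imply ours. In the notation of that paper, let $K$ have zero rows for $z_2$ and the rows $K_\theta[I_q\ \ 0]\bar T$ for $\theta$. The computation proving its Theorem 1 is then \eqref{contr}, with $P$ a multiple of $\mathrm{diag}(P_1,I_q)$. Next take $h=A_{11}y+A_{12}\bar z_2$, where $\bar z_2$ solves the $z_2$-equation with $\theta=0$. The Riccati condition and the boundedness of $\phi$ make $z_2-\bar z_2$ and its derivative bounded. The bounds assumed in \cite{LLW} then make $w$ globally Lipschitz.

Conversely, we do not need $p\ge q+r$. Consider $\dot y_1=\Phi\theta$, $\dot y_2=\Psi\theta+f$, with $y_1$ scalar, $\Phi,\Psi$ bounded and $\Phi$ persistently exciting. For $K=[\Phi^T\ \ 0]$ and any $q$, the system $\dot\Delta=-\Phi^T\Phi\Delta$ is uniformly exponentially stable \cite{An}, and its converse Lyapunov matrix serves as $P$.
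\end{remark}

We write $x_+=\max(x,0)$ and $\sg{x}^c=|x|^c\,\mathrm{sign}\,x$. The projection on $[-c,c]$ is $\sat_c$, and $\Sign$ is the sign with $\Sign 0=[-1,1]$. For a set of times $B$, $|B|$ is its Lebesgue measure and $B_t=B\cap[0,t]$. The total and positive variations are $\Var$ and $\Var^+$. We often use the fact that an absolutely continuous function has zero derivative almost everywhere (a.e.) on each of its level sets.

\section{ADAPTIVE SLIDING MODE OBSERVER DESIGN}
Choose sequences $0=v_0<v_1<\cdots$ and $0<L_0\le L_1\le\cdots$, both tending to infinity. Define the \emph{staircase} $G(v)=L_j$ for $v_j\le v<v_{j+1}$, and
\[
\eps_j=\frac{v_{j+1}-v_j}{L_j},\qquad \Theta(v)=\int_0^v\frac{ds}{G(s)},\qquad \eps=\Theta(\infty)=\sum_{j\ge0}\eps_j .
\]
Each output has its own copy of the following algorithm, whose channel index we omit:
\begin{equation}\label{stw}
\left\{
\begin{aligned}
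\dot{\hat y}&=h+4\sqrt L\,\sg{\sigma}^{1/2}+\varphi, &\qquad \sigma&=y_m-\hat y,\\
\dot\varphi&\in L\Sign\sigma, & L&=G(v),\\
\dot v&=L\one_E, & E&=\{t:|\sigma(t)|>64N\}.
\end{aligned}\right.
\end{equation}
Initially $\hat y=y_m$ and $\varphi=v=0$. Let $t_j\le\infty$ be the first time at which $v=v_j$. At each finite $t_j$, $j\ge1$, the output estimate is reset to
\begin{equation}\label{reset}
\hat y(t_j)=y_m(t_j)-\sat_{2N}(\sigma_j^-),\qquad \sigma_j^-=y_m(t_j)-\hat y(t_j^-).
\end{equation}
Thus the gain $L_j$ is kept until a time $\eps_j$ has been spent in the alarm set $E$. Between resets, $(\hat y,\varphi)$ solves a standard differential inclusion with constant gains and linear growth. Solutions therefore exist on $[0,t_\infty)$, where $t_\infty=\lim t_j$. All statements below hold for every solution.

Let $\mathcal E$ be the union of the $p$ alarm sets. Stacking the $p$ variables $\varphi$, we complete the observer by
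\begin{equation}\label{obs}
\dot{\hat\zeta}=F(\hat\zeta,y_m,u)+\one_{\mathcal E^c}K(y_m,u)\nu,\qquad \nu=h+\varphi-H(\hat\zeta,y_m,u).
\end{equation}
The correction is suspended during alarms. The errors are $\tilde\zeta=\zeta-\hat\zeta$, $e=y-\hat y$ and $d=w-\varphi$. In each channel,
\begin{equation}\label{err}
\dot e=d-4\sqrt L\,\sg{\sigma}^{1/2},\qquad |\sigma-e|\le N,\qquad |E_t|=\Theta(v(t))\le\eps .
\end{equation}
If $N=0$, then $e=0$ off $E$, so $\dot e=0$ a.e.\ off $E$. Hence
\begin{equation}\label{flag}
d=0\quad\text{a.e.\ off }E\qquad(N=0).
\end{equation}
We begin with the state and parameter errors.

\begin{thm}\label{thm:state}
Let Assumptions \ref{a1} and \ref{a2} hold, with $N=0$ and $\eps<\infty$. Put $b_0=a+\gamma M^2+\frac12\|\dot P\|_\infty$. As long as the observer is defined,
\begin{equation}\label{state}
\|\tilde\zeta(t)\|\le M\exp(b_0p\eps-at)\,\|\tilde\zeta(0)\| .
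\end{equation}
\end{thm}
\begin{proof}
Omitting the arguments $(y,u)$, we have
\begin{equation}\label{nu}
\nu=H(\zeta)-H(\hat\zeta)+\omega_1f-d .
\end{equation}
Let $W=\tilde\zeta^TP\tilde\zeta$. By \eqref{flag} and $K\omega_1=0$, a.e.\ off $\mathcal E$ we have $\dot{\tilde\zeta}=\mathcal F(\zeta)-\mathcal F(\hat\zeta)$, so $\dot W\le-2aW$. On $\mathcal E$ we have $\dot{\tilde\zeta}=F(\zeta)-F(\hat\zeta)$, so $\dot W\le2(b_0-a)W$. Integrate and use $|\mathcal E|\le p\eps$.
\end{proof}

The bound $|E|\le\eps$ is built into the adaptive law, at the risk that the gain escapes to infinity in finite time. The substance of the analysis is to exclude this and to estimate the gain. We work in one channel and use two lemmas.

\begin{lem}\label{lem:comp}
On $[s,t]$, let $X=X_1+X_2$, where $X_1$ is $\rho$-Lipschitz and $X_2$ has bounded variation. Let $Z$ be right-continuous and absolutely continuous apart from finitely many jumps, and let $D$ be the total size of its downward jumps in $(s,t]$. Then
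\[
(X-Z)_+(t)+\int_{[s,t]\cap\{X>Z\}}(\dot Z-\rho)\le(X-Z)_+(s)+\Var^+(X_2;[s,t])+D .
\]
\end{lem}
\begin{proof}
As measures on $(s,t]$, $d(X-Z)\le(\rho-\dot Z)\,d\tau+\mu$, where $\mu\ge0$ has mass $\Var^+(X_2;[s,t])+D$. Let $\kappa_n(x)=\int_0^x\min(1,n\xi_+)\,d\xi$. By the chain rule for functions of bounded variation \cite[Theorem 3.96]{AFP}, $d\kappa_n(X-Z)$ is $d(X-Z)$ times a factor in $[0,1]$, which equals $\kappa_n'(X-Z)$ except at the jumps. Hence
\[
d\kappa_n(X-Z)\le\kappa_n'(X-Z)(\rho-\dot Z)\,d\tau+\mu .
\]
Integrate and let $n\to\infty$.
\end{proof}

Define
\[
\psi(e)=8\sqrt N-2\sqrt{(N-e)_+},\qquad Z_\pm=\varphi\pm\sqrt L\,\psi(\pm e),
\]
and the sets $S_+=\{w>Z_+\}$ and $S_-=\{w<Z_-\}$. Outside both sets, $Z_-\le Z_+$, so $\psi(e)+\psi(-e)\ge0$ and $|e|\le63N$. Consequently
\begin{equation}\label{incl}
E\subset S_+\cup S_- .
\end{equation}

\begin{lem}\label{lem:key}
Let $w$ be measurable and locally bounded, let $s\le t<t_\infty$, and let $X\le w$ be as in Lemma \ref{lem:comp}. Then
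\[
(X-Z_+)_+(t)+\int_{[s,t]\cap\{X>Z_+\}}(L-\rho)\le(X-Z_+)_+(s)+\Var^+(X_2;[s,t]).
\]
\end{lem}
\begin{proof}
For $\delta>0$, set
\[
b=\sqrt{(N-e)_++\delta^2},\qquad \psi_\delta(e)=8\sqrt N+8\delta-2b,\qquad Z^\delta=\varphi+\sqrt L\,\psi_\delta(e).
\]
The function $\psi_\delta$ is Lipschitz, nondecreasing and constant on $[N,\infty)$. Moreover, $\psi_\delta\ge\psi$ and $\psi_\delta\to\psi$ as $\delta\to0$. We claim that
\begin{equation}\label{super}
\dot Z^\delta\ge L\quad\text{a.e.\ on }\{w>Z^\delta\}.
\end{equation}
If $e>N$, then $\sigma>0$ and $\dot Z^\delta=\dot\varphi=L$. If $e\le N$, then $\sigma\le e+N=2N+\delta^2-b^2$. The elementary inequality $b+\sg{c-b^2}^{1/2}\le\sqrt{2c}$, valid for $b,c\ge0$, gives $b+\sg{\sigma}^{1/2}\le2\sqrt N+2\delta$. Where also $w>Z^\delta$, \eqref{err} yields
\[
\dot e>\sqrt L\big(8\sqrt N+8\delta-2b-4\sg{\sigma}^{1/2}\big)\ge2\sqrt L\,b>0 .
\]
In particular, $e<N$ at almost all such times, and there $\dot Z^\delta=\dot\varphi+\sqrt L\,\dot e/b\ge-L+2L$. This proves \eqref{super}.

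After a reset, $|e|\le3N$, so $\psi_\delta(e)\ge0$. The reset decreases $e$ only if $\sigma_j^->2N$, and then $e(t_j)\ge N$. Thus $\psi_\delta(e)$ does not decrease at a reset. Neither does $L$, so $Z^\delta$ has no downward jump.

Apply Lemma \ref{lem:comp} to $X$ and $Z^\delta$, use \eqref{super}, and let $\delta\to0$. The indicator of $\{X>Z^\delta\}$ converges pointwise to that of $\{X>Z_+\}$, so dominated convergence applies.
\end{proof}

Under Assumption \ref{a3}, a \emph{splitting} is a decomposition $w=w_1+w_2$ with $w_1$ $\rho$-Lipschitz and $w_1(0)=0$. Its accumulated variation is
\[
V(t)=|w_2(0)|+\Var(w_2;[0,t]).
\]
The splitting with $\rho=0$ is always available. The observer uses neither $\rho$ nor $V$. Let $U=(w-Z_+)_++(Z_--w)_+$. Adding Lemma \ref{lem:key} for $X=w$ to its mirror image, obtained by reversing all signs, gives
\begin{equation}\label{key}
U(t)+\int_s^t(\one_{S_+}+\one_{S_-})(L-\rho)\le U(s)+V(t)-V(s).
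\end{equation}
Also $U(0)\le V(0)$, because $|e(0)|\le N$ implies $Z_-(0)\le0\le Z_+(0)$.

\begin{thm}\label{thm:stw}
Consider one channel of \eqref{stw}, \eqref{reset}.
\begin{enumerate}
\item[(i)] Under Assumption \ref{a3}, $t_\infty=\infty$ for every $N\ge0$. For the splitting with $\rho=0$ and all $t\ge0$,
\begin{equation}\label{weak}
\int_{E_t}L\le V(t),\qquad L(t)\le G(V(t)),\qquad |E_t|\le\Theta(V(t))\le\eps .
\end{equation}
\item[(ii)] If also $N=0$ and $\eps<\infty$, then $L(t)\le G(V(t)+2\rho\eps)$ for every splitting.
\item[(iii)] Let $N=0$ and let $w$ be uniformly continuous. If Assumption \ref{a3} holds or $\eps=\infty$, then $t_\infty=\infty$ and $d(t)\to0$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) By \eqref{incl} and \eqref{key}, $v(t)=\int_{E_t}L\le V(t)$ for $t<t_\infty$. If $t_\infty$ were finite, then $v_j\le V(t_\infty)<\infty$ for all $j$, which is false. The other bounds follow from \eqref{err} and monotonicity.

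(ii) By \eqref{flag}, $Z_\pm=w$ a.e.\ off $E$. Thus $S_\pm\subset E$ up to null sets, and \eqref{key} gives $v\le V+2\rho\eps$.

(iii) If $\eps=\infty$, then $t_\infty\ge\sum\eps_j=\infty$. Otherwise use (i). Suppose first that there are finitely many resets. Then $|E|<\infty$ and $\varphi$ is Lipschitz. The function $d$ is uniformly continuous and, by \eqref{flag}, vanishes outside a set of finite measure. Hence $d\to0$.

Otherwise $L(t)\to\infty$. Given $\delta>0$, a moving average of $w$ minus a constant provides a Lipschitz function $X$ with $w-\delta\le X\le w$. Let $\rho$ be its Lipschitz constant. Once $L\ge\rho+1$, Lemma \ref{lem:key} shows that $(X-Z_+)_+$ is nonincreasing and is positive only on a set of finite measure. It therefore vanishes eventually. Since $Z_+\le\varphi$ when $N=0$, we get $\limsup d\le\delta$. Symmetrically, $\liminf d\ge-\delta$.
\end{proof}

\begin{remark}\label{rem:tuning}
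For any $\eps,c>0$, take $v_j=c(2^j-1)$ and $L_j=c\,2^j(j+1)(j+2)/\eps$. Then $\sum\eps_j=\eps$, and $G(v)=O(\eps^{-1}v\log^2v)$ as $v\to\infty$. Also $L_j\eps_j^2\ge c\eps/3$ for all $j$.
\end{remark}

\section{FAULT RECONSTRUCTION}
The fault estimate is
\begin{equation}\label{fhat}
\hat f=\omega_1^+(y_m,u)\,\nu .
\end{equation}

\subsection{Noise-free outputs}
\begin{thm}\label{thm:main}
Let Assumptions \ref{a1} and \ref{a2} hold, with $N=0$.
\begin{enumerate}
\item[(i)] Let Assumption \ref{a3} hold and let $\eps<\infty$. Then the observer is defined on $[0,\infty)$, \eqref{state} holds for all $t$, $|\mathcal E|\le p\eps$, and
\begin{equation}\label{main}
\|\hat f(t)-f(t)\|\le\beta\gamma M\exp(b_0p\eps-at)\,\|\tilde\zeta(0)\|\quad\text{for a.e.\ }t\notin\mathcal E .
\end{equation}
The gains are bounded if $w$ is the sum of a Lipschitz function and a function of finite total variation. If $w$ is uniformly continuous, then $\hat f(t)-f(t)\to0$ with no exceptional set.
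\item[(ii)] Let $w$ be uniformly continuous, possibly of infinite variation on every interval, and let $K$ be bounded. Choose $\eps=\infty$ and delete the factor $\one_{\mathcal E^c}$ from \eqref{obs}. Then $\tilde\zeta(t)\to0$ and $\hat f(t)-f(t)\to0$.
\end{enumerate}
\end{thm}
\begin{proof}
By Theorem \ref{thm:stw}, all channels are defined on $[0,\infty)$. So is $\hat\zeta$, since \eqref{obs} is globally Lipschitz in $\hat\zeta$ on bounded time intervals. From \eqref{nu},
\begin{equation}\label{ferr}
\|\hat f-f\|\le\beta\big(\gamma\|\tilde\zeta\|+\|d\|\big).
\end{equation}
Now \eqref{main} follows from \eqref{flag} and Theorem \ref{thm:state}. The rest of (i) follows from Theorem \ref{thm:stw}(ii) and (iii). In case (ii), $\dot{\tilde\zeta}=\mathcal F(\zeta)-\mathcal F(\hat\zeta)+Kd$, so $W=\tilde\zeta^TP\tilde\zeta$ satisfies $\dot W\le-aW+M^2\|Kd\|^2/a$. Since $d\to0$, we get $W\to0$, and \eqref{ferr} concludes the proof.
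\end{proof}

By Remark \ref{rem:source}, part (i) gives the conclusion of \cite[Theorem 3]{LLW} under the hypotheses of that paper, with no auxiliary differentiator to tune. In general the set $\mathcal E$ may be unbounded, as it must be for a fault that keeps jumping.

\subsection{Measurement noise}
With noise, a short pulse of the fault may pass without an alarm. The next result bounds the total duration of such unflagged errors as well. Its numerical constants are not optimized.

\begin{thm}\label{thm:noise}
Let Assumption \ref{a3} hold, with $\eps<\infty$ and $0<N\le L_j\eps_j^2$ for all $j$. In each channel take any splitting, and put $\bar V=2V+650\rho\eps$ and $\Gamma=G(\bar V)$.
\begin{enumerate}
\item[(i)] We have $L\le\Gamma$, and $|d(t)|\le87\sqrt{N\Gamma(t)}$ outside a set $\Omega$ with $|\Omega_t|\le7\Theta(\bar V(t))\le7\eps$ for all $t$.
\item[(ii)] Let Assumptions \ref{a1} and \ref{a2} hold too, let $\zeta,y,u,f$ be bounded, and let $N\le1$. Let $\Gamma_*$ be the maximum of $\Gamma$ over the channels. Then
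\[
c\Big(\exp(-at)\|\tilde\zeta(0)\|+N+\sqrt{N\Gamma_*(t)}\Big)
\]
bounds $\|\tilde\zeta(t)\|$ for all $t$, and bounds $\|\hat f(t)-f(t)\|$ outside a set of measure at most $7p\eps$. The constant $c$ depends only on $\eps$, the data of Assumptions \ref{a1} and \ref{a2}, and the bounds on $\zeta,y,u,f$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Step 1: a second comparison.} For the moment, let $\Gamma\ge\max(L,2\rho)$ be any right-continuous nondecreasing step function on $[0,t]$. Define
\[
\chi(e)=77\sqrt N+\frac{\sat_{66N}(e)}{33\sqrt N}\in[75\sqrt N,79\sqrt N],\qquad m=\frac{|d|}{66\sqrt{N\Gamma}},
\]
\[
Y_\pm=Z_\pm\pm\sqrt\Gamma\,\chi(\pm e),\qquad U'=(w-Y_+)_++(Y_--w)_+,\qquad R=\{U'>0\}.
\]
Suppose that $w>Y_+$ and $|e|<66N$. Then $\psi(e)\ge-9\sqrt N$, so $d>66\sqrt{N\Gamma}$ and $m\ge1$. Also $4\sqrt{L|\sigma|}\le33\sqrt{N\Gamma}$. Hence $\dot e\ge d/2$, and the derivative of $\sqrt\Gamma\chi(e)$ is at least $\Gamma m$. Where $|e|\ge66N$, that derivative vanishes a.e. Off $E$ we have $|e|\le65N$. By \eqref{super}, the function $Y^\delta=Z^\delta+\sqrt\Gamma\chi(e)\ge Y_+$ therefore satisfies
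\[
\dot Y^\delta-\rho\ge\tfrac12\Gamma m\one_{E^c}-\rho\one_E\quad\text{a.e.\ on }\{w>Y^\delta\}.
\]
It can jump downward only at a reset with $\sigma_j^->2N$. There $e$ remains positive, so the jump has size at most $2\sqrt{N\Gamma(t_j)}\le2\Gamma(t_j)\eps_{j-1}$. The mirror image is affected only by resets with $\sigma_j^-<-2N$. Apply Lemma \ref{lem:comp} to both, let $\delta\to0$ and add:
\begin{equation}\label{second}
U'(t)+\frac12\int_{(R\setminus E)_t}\Gamma m\le V(t)+2\rho|E_t|+2\sum_{0<t_j\le t}\Gamma(t_j)\eps_{j-1}.
\end{equation}
Note that $m\ge1$ on $R\setminus E$ and that $\sum_{0<t_j\le t}\eps_{j-1}\le|E_t|$.

\emph{Step 2: the gain.} Let $k$ be the least index with $L_k\ge2\rho$. If $k=0$, then \eqref{key} gives $v\le2V$. Let $k\ge1$, so that $v_k\le2\rho\eps$ and $N\le2\rho\eps^2$. For $s<t_k$, \eqref{second} with $\Gamma=2\rho$ gives $U'(s)\le V(s)+6\rho\eps$. Thus
\[
U(s)\le U'(s)+158\sqrt{2\rho N}\le V(s)+322\rho\eps .
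\]
If $t\ge t_k$, letting $s\uparrow t_k$ in \eqref{key} yields $\frac12(v(t)-v_k)\le V(t)+322\rho\eps$. If $t<t_k$, then $v(t)<v_k$. In all cases $v\le\bar V$, so $L\le G(\bar V)$ and $|E_t|\le\Theta(\bar V(t))$.

\emph{Step 3: the exceptional set.} Take $\Gamma=G(\bar V)$. Since $\bar V/G(\bar V)\le\Theta(\bar V)\le\eps$, we have $\Gamma\ge650\rho$, and Step 1 applies. With $U'$ dropped and $V(0^-)=0$, \eqref{second} compares two positive measures on all initial intervals. By the layer cake formula, the comparison persists after integrating the nonincreasing weight $1/\Gamma$. Thus
\[
\frac12\int_{(R\setminus E)_t}m\le\int_{[0,t]}\frac{dV}{G(\bar V)}+\frac{|E_t|}{325}+2|E_t| .
\]
As $V$ is right-continuous and $1/G$ is nonincreasing, the integral on the right is at most $\frac12\Theta(\bar V(t))$. Hence
\begin{equation}\label{mint}
\int_{(R\setminus E)_t}m\le6\,\Theta(\bar V(t)).
\end{equation}
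Off $R$, $Y_-\le w\le Y_+$ gives $|d|\le(8+79)\sqrt{N\Gamma}$. This proves (i) with $\Omega=E\cup R$.

\emph{Step 4: the plant.} Replacing $y$ by $y_m$ in the right-hand sides of \eqref{plant} changes them by $O(N)$, and $K(y_m,u)$ is bounded. The proof of Theorem \ref{thm:state} now gives
\[
\tfrac{d}{dt}\sqrt W\le(-a+b_0\one_{\mathcal E})\sqrt W+c_1\big(N+\one_{\mathcal E^c}\|d\|\big)\quad\text{a.e.}
\]
By (i) and \eqref{mint},
\[
\int_0^t\exp(-a(t-s))\one_{\mathcal E^c}\|d(s)\|\,ds\le p\,(87/a+396\eps)\sqrt{N\Gamma_*(t)} .
\]
Gronwall's inequality and $|\mathcal E|\le p\eps$ give the bound on $\tilde\zeta$. Finally, \eqref{ferr} holds with an additional term $O(N)$, and (i) bounds $d$.
\end{proof}

\subsection{Higher relative degree}
The matching condition can be relaxed. Consider the normal form
\begin{equation}\label{normal}
\dot\zeta=F(\zeta,y,u),\qquad \big(y_1^{(k_1)},\dots,y_p^{(k_p)}\big)^T=H(\zeta,\bar y,u)+\omega_1(\bar y,u)f,
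\end{equation}
where $k_i\ge1$ and $\bar y$ collects the derivatives $y_i^{(l)}$, $0\le l<k_i$.

\begin{thm}\label{thm:high}
Let $N=0$, and let Assumptions \ref{a1} and \ref{a2} hold for \eqref{normal}, with $\bar y$ as the argument of $H$, $\omega_1$ and $K$. For each $\eps\in(0,\infty)$ there is an observer, driven by $y$ and $u$ alone, with the following property. Whenever $u$ and $f$ have locally bounded variation, it is defined on $[0,\infty)$ and satisfies \eqref{state}, \eqref{main} and $|\mathcal E|\le p\eps$.
\end{thm}
\begin{proof}
In a channel with $k_i=k$, use Levant's differentiator \cite{L03},
\[
\dot\xi_l=\xi_{l+1}+\lambda_lL^{\frac{l+1}{k+1}}\sg{y-\xi_0}^{\frac{k-l}{k+1}}\quad(0\le l<k),\qquad \dot\xi_k\in\lambda_kL\Sign(y-\xi_0).
\]
While $L$ is constant, the errors $s_l=(y^{(l)}-\xi_l)/L$ obey
\[
\dot s_l=s_{l+1}-\lambda_l\sg{s_0}^{\frac{k-l}{k+1}}\quad(l<k),\qquad ds_k\in-\lambda_k\Sign(s_0)\,dt+L^{-1}dy^{(k)} .
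\]
We use the following result of \cite{CM}. For suitable $\lambda_l>0$, this inclusion without its last term has a positive definite $C^1$ function $\mathcal V$, homogeneous of some degree $n_0>1$ for the weights $(k+1,\dots,1)$, with $\dot{\mathcal V}\le-c\,\mathcal V^{1-1/n_0}$ for some $c>0$.

A multiple $Q$ of $\mathcal V^{1/n_0}$ has degree one and satisfies $\dot Q\le-1$ off the origin, along the same unperturbed inclusion. The derivative $\partial Q/\partial s_k$ has degree zero, so $|\partial Q/\partial s_k|\le b_1$ for some $b_1$. By homogeneity and compactness of $\{Q=1\}$, there is $\Lambda\ge4$ with $Q(s/\Lambda)\le Q(s)/4$ for all $s$.

Use the adaptive law of \eqref{stw} with $E=\{y\ne\xi_0\}$, $L_j=\Lambda^j$ and $\eps_j=2^{-j-1}\eps$, without resets. Suppose that $t_{j+1}<\infty$. On $[t_j,t_{j+1}]$, with the normalization $L_j$, apply the chain rule to $\kappa(Q(s))$, where $\kappa$ is $C^1$, vanishes near zero and has $0\le\kappa'\le1$. This gives
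\[
d\kappa(Q)\le-\kappa'(Q)\,dt+b_1\Lambda^{-j}|dy^{(k)}| .
\]
Let $\kappa'\to1$ on $(0,\infty)$. Since $Q>0$ on $E$, and the change of gain divides $s$ by $\Lambda$,
\[
4Q(s(t_{j+1}))+\eps_j\le Q(s(t_j))+b_1\Lambda^{-j}\Var(y^{(k)};[t_j,t_{j+1}]).
\]
Multiply by $4^j$ and sum over $j<J$:
\[
(2^J-1)\eps/2\le Q(s(0))+b_1\Var(y^{(k)};[0,t_J]).
\]
By \eqref{normal}, $y^{(k)}$ has locally bounded variation. Hence $t_\infty=\infty$, and $|E|\le\eps$.

Off $E$ we have $s_0=0$, and so successively $s_1=\dots=s_k=0$ a.e. In \eqref{obs} and \eqref{fhat}, use the variables $\xi_l$, $l<k$, for $\bar y$, and use $\xi_k$ for $h+\varphi$. These values are exact a.e.\ off $\mathcal E$, and \eqref{obs} does not use them on $\mathcal E$. The proofs of \eqref{state} and \eqref{main} therefore apply unchanged.
\end{proof}

\section{OPTIMALITY OF THE RECONSTRUCTION}
We now consider the simplest plant of the class, $\dot y=f$ with $y$ scalar. With $h=0$, our estimate is $\hat f=\varphi$. Put $V(t)=|f(0)|+\Var(f;[0,t])$. An \emph{estimator} is any map from $y_m$ to a measurable function $\hat f$.

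\begin{thm}\label{thm:opt}
For this plant, the following statements hold.
\begin{enumerate}
\item[(i)] Let $N=0$, and let $G:[0,\infty)\to(0,\infty)$ be any nondecreasing function. Consider the causal estimators for which, for every $f$ of locally bounded variation, $\hat f$ is locally absolutely continuous with $|\dot{\hat f}(t)|\le G(V(t))$ a.e. Over these estimators and faults,
\[
\inf_{\mathrm{estimators}}\ \sup_f\ \big|\{t:\hat f(t)\ne f(t)\}\big|=\int_0^\infty\frac{dv}{G(v)} .
\]
If the integral is finite, observers \eqref{stw}, \eqref{reset} approach the infimum.
\item[(ii)] Let $G$ be a staircase and let $c,V_*>0$. For all sufficiently small $N>0$ and every estimator, causal or not, there are a fault with $V(\infty)\le V_*$ and a noise bounded by $N$ such that $|\hat f(t)-f(t)|>c\sqrt{NG(V(t))}$ on a set of measure at least $\Theta(V_*)/(17c^2)$.
\item[(iii)] There is a bounded fault, H\"older continuous with every exponent below one, that agrees with any a.e.\ differentiable function $\hat f$ only on a null set.
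\end{enumerate}
\end{thm}
\begin{proof}
(i) Define $\Theta$ from $G$ as before. Fix $V_*>0$ and $0<\kappa<1$, and let $f(t)=\Theta^{-1}(\min\{t/\kappa,\Theta(V_*)\})$. Then $V=f$, and $\dot f=G(V)/\kappa>|\dot{\hat f}|$ a.e.\ on $[0,\kappa\Theta(V_*)]$. So $f\ne\hat f$ a.e.\ on this interval. Let $\kappa\to1$ and $V_*\to\infty$ to obtain the lower bound.

If the integral is finite, then $G$ is unbounded. For $\tau>0$, the staircase with $v_j=j\tau$ and $L_j=G(j\tau)$ lies below $G$ and has $\eps\le\tau/G(0)+\int_0^\infty dv/G$. By \eqref{flag} and \eqref{weak}, the corresponding observer respects the slope limit and is inexact for a time at most $\eps$. Let $\tau\to0$.

(ii) Let $\ell_j=|[v_j,v_{j+1})\cap[0,V_*]|$, and consider the finitely many $j$ with $\ell_j>0$. Put $\alpha_j=2c\sqrt{NL_j}$. A pulse of type $j$ equals $\alpha_j$ for a time $N/\alpha_j$ and then $-\alpha_j$ for the same time. Form $f$ by concatenating $\lceil\ell_j/(4\alpha_j)\rceil-1$ pulses of each type, in increasing order of $j$, and set $f=0$ afterwards. Each pulse adds at most $4\alpha_j$ to $V$. Hence $V(\infty)\le V_*$, and $G(V)\le L_j$ during the pulses of type $j$. As $N\to0$, the total duration of the pulses tends to
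\[
\sum_j\frac{\ell_j}{4\alpha_j}\cdot\frac{2N}{\alpha_j}=\frac{\Theta(V_*)}{8c^2}.
\]
With $y(0)=0$ we have $|y|\le N$, so both $f$ and $-f$ are compatible with $y_m=0$. At each time in a pulse of type $j$, the estimate is at distance at least $\alpha_j$ from one of them. For one of the two faults, this happens during at least half of the total duration.

(iii) Let $\tau_k=2^{-k^2}$ and $f(t)=\sum_{k\ge1}4^k\,\mathrm{dist}(t,\tau_k\mathbb Z)$. This function is bounded. For $0<\vartheta<1$ it satisfies $|f(t)-f(s)|\le|t-s|^\vartheta\sum_k4^k\tau_k^{1-\vartheta}$, and the series converges. Put $r_k=\sum_{j>k}4^j\tau_j=o(4^k\tau_k)$. If $s,t$ lie in one interval $[i\tau_k/2,(i+1)\tau_k/2]$, then
\[
|f(t)-f(s)|\ge\tfrac23\,4^k|t-s|-r_k .
\]
Suppose that $f$ is Lipschitz on a set $B$. For large $k$, $B$ meets each such interval in a set of diameter at most $2r_k4^{-k}=o(\tau_k)$. Thus $B$ is null. The differentiability points of $\hat f$ are covered by countably many sets on which $\hat f$ is Lipschitz, so $\{\hat f=f\}$ is null.
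\end{proof}

By (i), a finite duration of inexactness can be guaranteed if and only if $\int^\infty dv/G<\infty$. A gain of order $V\log^2V$ suffices, and one of order $V\log V$ does not. Part (ii), applied to the staircase $G(2\,\cdot)$ with $c=87$, shows that for $\rho=0$ and small $N$ the measure bound of Theorem \ref{thm:noise}(i) is optimal up to an absolute factor. By (iii), H\"older continuity cannot replace Assumption \ref{a3} in Theorem \ref{thm:main}(i).

\begin{remark}\label{rem:square}
In \cite{LLW}, $|\dot\varphi|\le4L$ and $\dot L=k\one_E$. Let $N=0$, let $f$ alternate between $0$ and $1$ on unit intervals, and put $T=|E\cap[0,n]|$ for a solution of that algorithm. Almost everywhere off $E$, $\varphi=f$ and $\dot\varphi=0$. All but at most $T$ of the first $n$ intervals contain a time with $\varphi=f$. Hence
\[
n-1-2T\le\Var(\varphi;[0,n])\le4T(L(0)+kT),
\]
so $T$ grows at least like $\sqrt n$. With the tuning of Remark \ref{rem:tuning}, $T\le\eps$ for all $n$, at the price of a gain $O(\eps^{-1}n\log^2n)$.
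\end{remark}

\section{APPLICATION TO A PEM FUEL CELL MODEL}
In the fuel cell model of \cite{LLW}, the outputs $y_1,y_2$ are the cathode and supply manifold pressures. The unmeasured states are the nitrogen pressure $x_2$ and the compressor speed $x_3$. The stack current $\theta$ is treated as constant, and $f$ is an air leak. Since the compressor flow is proportional to $x_3$, the model has the form
\[
\begin{aligned}
\dot x_2&=-a_0(y)x_2+a_2(y), &\qquad \dot y_1&=a_1(y)-c_4\theta,\\
\dot x_3&=-c_9x_3+a_3(y,u), & \dot y_2&=a_4(y,x_3)+c_5(y)f,
\end{aligned}
\]
with $c_4,c_9>0$ and $a_4$ affine in $x_3$. Suppose that the pressures stay in a compact range above atmospheric pressure. On that range $a_0$ and $|c_5|$ have positive lower bounds, and Assumption \ref{a1} holds.

Let the only nonzero entry of $K$ be $-k_0/c_4$, with $k_0>0$, in the row of $\theta$ and the column of $y_1$. Then $K\omega_1=0$, and $\mathcal F$ is affine in $\zeta=(x_2,x_3,\theta)$ with matrix $-\mathrm{diag}(a_0,c_9,k_0)$. Assumption \ref{a2} holds with $P=I$ and $a=\min(\inf a_0,c_9,k_0)$. For a motor current of locally bounded variation, Theorem \ref{thm:main} therefore covers the sudden pipe failure of \cite{LLW}, as well as leaks that open and close indefinitely. No experiments are reported here.

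\section{CONCLUSION}
For the systems considered and noise-free outputs, a fault of locally bounded variation can be reconstructed with exponentially decaying error outside a flagged time set of prescribed measure. No bound on the fault or on its rate is needed. The price is a gain that may grow with the accumulated variation. For the plant $\dot y=f$, this price has been determined exactly without noise, and up to constants for small noise of known amplitude. For higher relative degree only the noise-free reconstruction result has been proved. The optimal gain and the effect of noise in that case remain open.

\end{document}
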